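\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hl}{\hat\ell}
\newcommand{\FC}{\textsc{FadingCat}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The minimax regret of online combinatorial optimization\\ for every distribution of decision sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for learning with randomly available actions are usually tight only for the worst availability distribution. We study the minimax regret of each distribution separately, in the model of Neu and Valko with adaptive losses. When the learner sees the losses of all available components, we determine the \emph{exact leading constant} for every distribution over arbitrary combinatorial decision sets. A single learner attains this constant without knowing the distribution. For sleeping experts, and more generally for matroids, the constant is within a factor $\sqrt2$ of an explicit Gaussian width. For these structures we also determine the regret under semi-bandit feedback, for every distribution and horizon and up to logarithmic factors, with two oracle calls per round. Our lower bounds use environments that steer the total loss while appearing to the learner as pure noise.
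\end{abstract}

\section{Introduction}

A router whose links fail, or a shop whose goods run out, must learn with a set of actions that changes from round to round. How hard this is depends on how the failures occur. Links that go down together leave different choices, and reveal different information, than links that take turns. Someone who operates one particular network wants to know the regret that this network forces, and whether reaching it requires a model of the failures.

With adversarial losses and adversarial availability, the problem is computationally hard \cite{KNS,KS}. Kanade, McMahan and Bryan \cite{KMB} therefore drew the available set from a fixed distribution $P$. Neu and Valko \cite{NV} extended this model to actions made of at most $m$ out of $d$ components. Their estimator, Counting Asleep Times (CAT), gives regret $O(m\sqrt{dT\log d})$ under \emph{restricted} feedback, where the losses of all available components are observed. It gives regret of order $T^{2/3}$ under \emph{semi-bandit} feedback. They exhibited one $P$ that forces regret $\sqrt{dT}$ and showed that reliable components allow less. They also argued that a bandit learner needs more of $P$ than its marginals, and asked whether CAT can be extended to capture what is needed.

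Later work has improved the worst case. For single arms with bandit feedback, Saha, Gaillard and Valko \cite{SGV} obtained $\sqrt T$ regret, and Schneider and Zimmert \cite{SZ} obtained $\widetilde O(\sqrt{dT})$. Regret $\mathrm{poly}(d)\sqrt T$ is known for general linear actions \cite{LWZ}, even with only polynomially many oracle calls \cite{EMOW}. None of these results identifies the regret of a given $P$. As Section~\ref{sec:examples} shows, it can vary by a factor of almost $d$ among distributions with the same marginals.

This paper has two main results. Theorem~\ref{thm:exact} solves the restricted problem to first order. For every $P$ and every combinatorial structure, the minimax regret is $(\rho(P)+o(1))\sqrt T$, where $\rho(P)$ is the value of a controlled Gaussian walk. Not knowing $P$ costs nothing, even in the constant. Theorem~\ref{thm:finite} holds at every horizon, covers semi-bandit feedback, and comes with an efficient algorithm. It expresses the regret as a weighted diameter of the set of mean actions. It is tight up to logarithms whenever neighboring actions differ in a bounded number of components. This includes sleeping bandits, $m$-sets and spanning trees, with arbitrarily correlated failures.

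We rely on ideas from several areas. Exact constants for a fixed set of experts with full information go back to Cover \cite{Cover}; see also \cite{GPS,DK}. Our controlled walk is a discrete form of Peng's $G$-expectation \cite{Peng}. Its covariances are the efficiency bounds for missing data of Robins, Rotnitzky and Zhao \cite{RRZ}. Choosing the estimator by optimization follows \cite{LS}, and the smoothing analysis of Follow-the-Perturbed-Leader (FPL) follows \cite{KV,ALST,CH}. Our hard environments behave like Kyle's inconspicuous insider \cite{Kyle}, and are built by steering a posterior as in repeated games with incomplete information \cite{MZ,DM}. Gaussian widths also appear in the design of experiments for stochastic bandits \cite{KJKJ}.

\section{Background}

Let $P$ be a distribution over nonempty subsets of $\{0,1\}^d$. Each round $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
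\item The environment picks $\ell_t\in[-1,1]^d$, possibly depending on earlier sets and actions.
\item A set $S_t\sim P$ is drawn independently and revealed.
\item The learner picks $V_t\in S_t$ and loses $V_t^\top\ell_t$.
\item The learner observes $\ell_{t,i}$ for all $i$ (\emph{full information}), for all $i$ used by some action in $S_t$ (\emph{restricted}), or for all $i$ with $V_{t,i}=1$ (\emph{semi-bandit}).
\end{enumerate}
Neu and Valko use losses in $[0,1]$. Our upper bounds apply to that case. If the actions within each set have equal size, the map $\ell\mapsto(1+\ell)/2$ halves the regret exactly, so the lower bounds transfer too.

A policy maps each set to one of its elements. As in \cite{HYF,EMOW}, we work with the polytope of mean actions of randomized policies and its support function:
\[
\Omega=\sum_SP(S)\conv(S),\qquad h(\theta)=\max_{x\in\Omega}x^\top\theta=\E\max_{v\in S}v^\top\theta .
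\]
Write $\E_t$ for expectation given the past and $\ell_t$, and let $x_t=\E_tV_t$. The regret against the best policy is
\[
R_T=\max_{x\in\Omega}\E\sum_{t=1}^T(x_t-x)^\top\ell_t=\E\sum_{t=1}^T V_t^\top\ell_t+h\Big(-\E\sum_{t=1}^T\ell_t\Big).
\]
The minimax regret $R_T^*(P)$ is the infimum, over learners that \emph{know} $P$, of the supremum of $R_T$ over environments.

For weights $\sigma\ge0$, let $\|u\|_\sigma=\sum_i\sigma_i|u_i|$ and $\diam_\sigma=\max_{x,x'\in\Omega}\|x-x'\|_\sigma$. We say that $P$ has \emph{exchange number} at most $\kappa\ge1$ if, for each $S$ in its support, adjacent vertices of $\conv(S)$ differ in at most $\kappa$ coordinates. We can take $\kappa=2$ for single arms and for the bases of a matroid, and $\kappa=2m$ in general. Products and powers of vectors are taken coordinatewise, and $g$ denotes a standard Gaussian vector.

\section{Loss estimation beyond asleep times}\label{sec:est}

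In this section the feedback is full or restricted, so the observed set $D\subseteq[d]$ is a function of $S$. Let $a_i=\Pr[i\in D]$, and discard components with $a_i=0$. CAT estimates the importance weight $1/a_i$. When components are observed together, this weight need not be the best one.

An \emph{estimator} is a map $\phi(S,\ell)\in\R^d$, defined for $\ell\in\{\pm1\}^d$, that depends on $\ell$ only through $\ell_D$. It is \emph{unbiased} if $\E_S\phi(S,\ell)=\ell$ for all $\ell$. Other losses are handled by rounding each coordinate independently to a sign with the same mean.

Let $\M$ be the set of laws $\nu$ on $\{\pm1\}^d$ that have full support and satisfy $\nu(\ell)=\nu(-\ell)$. Fix $\nu\in\M$ and let $\Pi_D$ be conditional expectation given $\ell_D$, an orthogonal projection on $L^2(\nu)$. The range of $\E\Pi_D$ is the sum of the ranges of the $\Pi_D$, so it contains the coordinate functions. Hence there is $f:\{\pm1\}^d\to\R^d$ with $(\E\Pi_D)f=\ell$, and necessarily $\E_\nu f=0$. Put
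\[
\phi_\nu(S,\cdot)=\Pi_Df,\qquad C_\nu=\E_S\E_\nu\big[\phi_\nu\phi_\nu^\top\big],\qquad G(H)=\sup_{\nu\in\M}\tr(HC_\nu).
\]
For uniform $\nu$ we get $f_i=\ell_i/a_i$ and $C_\nu=\diag(1/a)$. The inverse of $\E\Pi_D$ thus generalizes the expected asleep time.

\begin{lemma}\label{lem:eff}
The estimator $\phi_\nu$ is unbiased, and $C_\nu\preceq\E_S\E_\nu[\phi\phi^\top]$ for every unbiased $\phi$. In particular, $(C_\nu)_{ii}\le1/a_i$. For every $H\succ0$,
\[
\min_{\phi\ \mathrm{unbiased}}\ \max_{\ell\in\{\pm1\}^d}\E_S\big[\phi^\top H\phi\big]=G(H).
\]
\end{lemma}

\begin{proof}
Unbiasedness is the equation defining $f$. For unbiased $\phi$ we have $\E[\phi\phi_\nu^\top]=\E[\phi f^\top]=\E_\nu[\ell f^\top]$. This does not depend on $\phi$, so it equals $C_\nu$. Therefore $\E[\phi\phi^\top]-C_\nu=\E[(\phi-\phi_\nu)(\phi-\phi_\nu)^\top]\succeq0$. Importance weighting gives the bound on the diagonal.

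The minimum in the last claim is attained by coercivity. By the minimax theorem it equals the maximum of $\inf_\phi\E_S\E_\nu[\phi^\top H\phi]$ over all laws $\nu$ on $\{\pm1\}^d$. This function of $\nu$ is concave, nonnegative and invariant under $\ell\mapsto-\ell$. Symmetrizing $\nu$ and mixing in a little of the uniform law shows that its maximum equals its supremum over $\M$.
\end{proof}

These estimators depend on $P$. CAT removes such a dependence by carrying the last observation forward. The property we take from it is that the resulting error is, in expectation, the increment of a bounded sequence. Summation by parts then charges the error to the movement of the learner. Both algorithms below use this.

\section{Algorithms and their regret}

We begin with a tool that shows how the exchange number limits the movement of FPL.

\begin{lemma}\label{lem:fpl}
Let $Z$ have independent Gaussian or Laplace coordinates, and put $\Phi(\theta)=\E h(\theta+Z)$, $q=\nabla\Phi$ and $H=\nabla^2\Phi$.
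\begin{enumerate}
\item[(a)] $\sum_j|H_{ij}|\le\kappa H_{ii}$, and $H\preceq\kappa\diag(H)$.
\end{enumerate}
If $Z_i$ has density $e^{-|z|/\sigma_i}/(2\sigma_i)$, then also:
\begin{enumerate}
\item[(b)] Moving $\theta$ by $\delta$ in the sup norm changes $q_i$ and $H_{ii}$ by a factor of at most $e^{\kappa\delta/\sigma_i}$.
\item[(c)] $\sum_i\sigma_i^2H_{ii}\le\frac12\diam_\sigma$ and $\Phi(0)\le\frac12(1+\ln d)\diam_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $q=\E V$ for $V=\argmax_{v\in S}v^\top(\theta+Z)$. Under weights $u$, component $i$ is chosen when $u_i$ exceeds
\[
\tau(u_{-i})=\max_{v\in S:\,v_i=0}v_{-i}^\top u_{-i}-\max_{v\in S:\,v_i=1}v_{-i}^\top u_{-i}.
\]
If $v_i$ is constant on $S$, then $\tau=\pm\infty$. Otherwise, for almost all $u_{-i}$ the two maximizers are unique. They are then the only optimal vertices at $u_i=\tau$, so they are adjacent and $\|\nabla\tau\|_1\le\kappa-1$.

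Now $q_i$ is the expectation of the survival function of $Z_i$ at $\tau((\theta+Z)_{-i})-\theta_i$, and $H_{ii}$ is the expectation of its density there. Differentiating in $\theta_j$ gives the first part of (a), and $2|u_iu_j|\le u_i^2+u_j^2$ gives the second. The logarithms of the Laplace density and survival function are $1/\sigma_i$-Lipschitz, which gives (b).

Integration by parts gives $\sum_i\sigma_i^2H_{ii}=\E[V^\top(\sigma\sign Z)]\le\E h(\sigma\sign Z)$. Both parts of (c) follow from the symmetry of $Z$, the bound $h(u)+h(-u)\le\diam_\sigma\|u/\sigma\|_\infty$, and $\E\|Z/\sigma\|_\infty\le1+\ln d$.
\end{proof}

\subsection{Algorithm for full information and restricted feedback}

Let $\xi_\nu\sim N(0,C_\nu)$ and define
\begin{equation}\label{eq:walk}
U_0=h,\qquad U_{k+1}(\theta)=\sup_{\nu\in\M}\E U_k(\theta+\xi_\nu),\qquad\rho(P)=\sup_{k\ge1}\frac{U_k(0)}{\sqrt k}.
\end{equation}
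Thus $U_k(0)$ is the largest expected value of $h$ after $k$ steps of a Gaussian walk whose covariances are chosen adaptively among the $C_\nu$. Coordinate $i$ of this walk is sub-Gaussian with variance proxy $k/a_i$, so
\begin{equation}\label{eq:crude}
\rho(P)\le\sqrt{2\ln(2d)}\,\diam_{1/\sqrt a}<\infty .
\end{equation}

\begin{theorem}\label{thm:exact}
Under full information or restricted feedback, for every $P$,
\[
\lim_{T\to\infty}R_T^*(P)/\sqrt T=\rho(P).
\]
Moreover, one learner that knows $T$ but not $P$ has $R_T\le\rho(P)\sqrt T+O(T^{0.48})$ for every $P$ and every environment. The hidden constant depends only on $P$.
\end{theorem}

The learner uses $\beta=T^{-1/50}$, $r=\beta\sqrt T$, $\alpha=\beta^4$ and $\varepsilon=\beta^8$. It plays arbitrarily for $\lceil T^{2/5}\rceil$ rounds and records the empirical law $Q$ of the sets. We number the remaining rounds from $1$ and pad them to length $T$ with zero losses. A hat on $C_\nu$, $\xi_\nu$ or $G$ means that it is computed under $Q$.

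Simply substituting $Q$ for $P$ would leave an error far above $\sqrt T$. We protect against it in two ways. First, in the spirit of Blackwell \cite{Blackwell}, we control the regret under all laws near $Q$ at once. Let $\mathcal I$ be the set of pairs $(S,v)$ with $Q(S)>0$ and $v\in S$. Let $\mathcal K$ be the set of probability vectors on $\mathcal I$ whose $S$-marginal is within $\varepsilon$ of $Q$ in the sup norm. Define $\iota:\R^d\to\R^{\mathcal I}$ by $(\iota\theta)_{S,v}=v^\top\theta$, and for $X\in\R^{\mathcal I}$ put
\[
\tilde U_0(X)=\max_{\mu\in\mathcal K}\mu^\top X,\qquad
\tilde U_{k+1}(X)=\sup_{\nu\in\M}\E\tilde U_k(X+\iota\hat\xi_\nu),\qquad
\Psi_k(X)=\E\tilde U_k(X+rg).
\]
Second, we carry forward a memory $e_t(S)\in\R^d$ for each set. Starting from $X_0=0$ and $e_1=0$, round $t$ is as follows.
\begin{enumerate}
\item Let $\mu_t=\nabla\Psi_{T-t}(X_{t-1})$ and draw $V_t\sim\mu_t(\cdot\mid S_t)$. Write $\pi_t(S)$ for the mean of $\mu_t(\cdot\mid S)$.
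\item Let $H_t=\iota^\top\nabla^2\Psi_{T-t}(X_{t-1})\iota$. Take the minimizer of Lemma~\ref{lem:eff} for $Q$ and the matrix $H_t+(\beta^2/r)I$. Write $\phi_t(S)$ for its value at $S$ and the rounded loss.
\item Set $\hl_t=\phi_t(S_t)-e_t(S_t)+\sum_SQ(S)e_t(S)$.
\item Add $\alpha\,(\phi_t(S_t)-e_t(S_t))/Q(S_t)$ to the memory of $S_t$.
\item Set $(X_t)_{S,v}=(X_{t-1})_{S,v}+(\pi_t(S)-v)^\top\hl_t$ for all $(S,v)\in\mathcal I$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound is proved in Appendix~\ref{app:exactlower}. For the upper bound, let $T$ be large. By Hoeffding's inequality, outside an event of probability $O(1/T)$ the law $Q$ has the same support as $P$ and is within $\varepsilon$ of it. Fix such a $Q$.

By induction, each $\tilde U_k$ is convex and satisfies $\tilde U_k(X+Y)\le\tilde U_k(X)+\tilde U_0(Y)$. Its subgradients therefore lie in $\mathcal K$, and so does $\mu_t$. Since $\tilde U_k$ is Lipschitz, $\nabla^2\Psi_k=O(1/r)$ and $\nabla^3\Psi_k=O(1/r^2)$, uniformly in $k$. Lemma~\ref{lem:eff} gives $(\beta^2/r)Q(S)\|\phi_t(S)\|_2^2=O(1/r)$. Each memory update is a convex combination, so $\phi_t$, $e_t$ and $\hl_t$ are all $O(1/\beta)$. In Appendix~\ref{app:memory} we show that, for all $x\in\Omega$,
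\begin{align}
\E\sum_t(x_t-x)^\top(\ell_t-\hl_t)&=O(\beta\sqrt T),\label{eq:bias}\\
\E\sum_t\big(\hl_t^\top H_t\hl_t-\hat G(H_t)\big)&\le O(\beta\sqrt T).\label{eq:var}
\end{align}

Put $k=T-t$. For every $\nu$ we have $\Psi_{k+1}(X)\ge\E\Psi_k(X+\iota\hat\xi_\nu)$. The covariances are uniformly bounded, so Taylor's formula gives
\[
\Psi_{k+1}(X_{t-1})\ge\Psi_k(X_{t-1})+\tfrac12\hat G(H_t)-O(r^{-2}).
\]
Next write $X_t-X_{t-1}=J-\iota\hl_t$, where $J_{S,v}=\pi_t(S)^\top\hl_t$. By the choice of $\pi_t$, this increment is orthogonal to $\mu_t$. Since $J$ does not depend on $v$, the quantity $\mu^\top J$ varies by only $O(\varepsilon/\beta)$ over $\mu\in\mathcal K$. Hence
\[
\nabla^2\Psi_k(X)J=r^{-1}\E\big[g\,\nabla\tilde U_k(X+rg)^\top J\big]=O(\varepsilon/(\beta r)).
\]
A second Taylor expansion gives
\[
\Psi_k(X_t)\le\Psi_k(X_{t-1})+\tfrac12\hl_t^\top H_t\hl_t+O\big(\varepsilon\beta^{-2}r^{-1}+\beta^{-3}r^{-2}\big).
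\]
Combining the two expansions, summing over $t$ and using \eqref{eq:var}, we get
\[
\E\tilde U_0(X_T)\le\E\Psi_0(X_T)\le\Psi_T(0)+O(\beta\sqrt T)\le\tilde U_T(0)+O(\beta\sqrt T).
\]
Since $P$ is one of the marginals allowed in $\mathcal K$, we have $\tilde U_0(X_T)\ge\sum_t(x_t-x)^\top\hl_t$ for every $x\in\Omega$. By \eqref{eq:bias}, the regret is at most $\tilde U_T(0)+O(\beta\sqrt T)$.

It remains to compare $\tilde U_T(0)$ with $U_T(0)$. First, $\tilde U_0(\iota\theta)\le h(\theta)+O(\varepsilon)\|\theta\|_2$, and every controlled walk has expected norm $O(\sqrt T)$. Second, $\phi_\nu P(S)/Q(S)$ is unbiased under $Q$, so Lemma~\ref{lem:eff} gives $\hat C_\nu\preceq(1+O(\varepsilon))C_\nu$. Enlarging a Gaussian covariance can only increase the expectation of a convex function, and $h$ is positively homogeneous. Therefore $\tilde U_T(0)\le U_T(0)+O(\varepsilon\sqrt T)$. Finally, $U_T(0)\le\rho(P)\sqrt T$, and $\beta\sqrt T=T^{0.48}$ also covers the initial rounds.
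\end{proof}

In two important cases the control in \eqref{eq:walk} can be eliminated. Define the Gaussian width
\[
W(P)=\E\max_{v\in S}\sum_iv_ig_i/\sqrt{a_i}.
\]

\begin{corollary}\label{cor:width}
\textup{(i)} $W(P)\le\rho(P)\le\sqrt\kappa\,W(P)$.

\textup{(ii)} Suppose the indicator vector of $D$ has covariance at most $\Lambda\diag(a)$, as holds with $\Lambda=1$ under pairwise independence. Then, whatever the exchange number,
\[
\max\big\{W(P),\ \diam_{\one}/\sqrt{2\pi}\big\}\le\rho(P)\le\sqrt\Lambda\,W(P)+\sqrt{2\ln(2d)}\,\diam_{\one}.
\]
\end{corollary}

\begin{proof}
Let $\zeta=g/\sqrt a$. The uniform $\nu$ gives $\rho\ge\E h(\zeta)=W$. The derivative of $s\mapsto\E h(\theta+\sqrt{s\kappa}\,\zeta+\sqrt{1-s}\,\xi_\nu)$ on $(0,1)$ is $\frac12\tr(H(\kappa\diag(1/a)-C_\nu))$, where $H$ is an average of Hessians as in Lemma~\ref{lem:fpl}. It is nonnegative by Lemmas~\ref{lem:eff} and~\ref{lem:fpl}(a). Induction gives $U_k(\theta)\le\E h(\theta+\sqrt{\kappa k}\,\zeta)$, which proves (i).

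For (ii), let $N_\nu=\E_\nu[\ell\ell^\top]$. Jensen's inequality and a comparison with importance weighting give $N_\nu\preceq C_\nu\preceq N_\nu+\Lambda\diag(1/a)$. Concentrating $\nu$ near $\pm u$ gives $\rho\ge(h(u)+h(-u))/\sqrt{2\pi}$ for every sign vector $u$. Let $U_k'$ be defined by \eqref{eq:walk} with $N_\nu$ in place of $C_\nu$. Induction gives $U_k(\theta)\le\E U_k'(\theta+\sqrt{\Lambda k}\,\zeta)$, so $U_k(0)\le U_k'(0)+\sqrt{\Lambda k}\,W$. Bound $U_k'(0)$ as in \eqref{eq:crude}.
\end{proof}

\subsection{Algorithm for semi-bandit feedback}

The learner above is not computationally efficient, and its remainder term depends on $P$. We now give an efficient algorithm with no remainder term. It is designed for semi-bandit feedback but works in all three schemes.

Let $\mathcal O$ be the set of observation rates that a learner can arrange: $\{\one\}$ under full information, $\{a\}$ under restricted feedback, and $\Omega$ under semi-bandit feedback. Define
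\[
\Delta_T(o)=\max_{x,x'\in\Omega}\sum_i\frac{T\,|x_i-x_i'|}{\sqrt{1+To_i}},\qquad\Delta_T=\min_{o\in\mathcal O}\Delta_T(o).
\]
Directly from the definition,
\begin{equation}\label{eq:mono}
\sqrt{n/2}\,\diam_{\one}\le\Delta_n(o)\le\sqrt{n/T}\,\Delta_T(o)\qquad(1\le n\le T).
\end{equation}

Our algorithm, \FC, keeps counts $c_t\in\mathbb N^d$ with $c_0=0$. Under full or restricted feedback, $c_{t,i}$ is the number of observations of $i$ in the first $t$ rounds. Under semi-bandit feedback, $c_t=c_{t-1}+\tilde V_t$, where
\[
\tilde V_t\in\argmax_{v\in S_t}\sum_iv_i/\sqrt{1+c_{t-1,i}}
\]
is a ghost action that is computed but not played.

The algorithm restarts at the rounds $n=1,2,4,\dots$, keeping only the counts. In the epoch that starts at round $n$ it uses
\[
s_i=n/\sqrt{1+c_{n-1,i}},\qquad\sigma_i=3\sqrt\kappa\,s_i,\qquad b_i=\sqrt\kappa/s_i .
\]
Number the rounds of the epoch $t=1,\dots,n'$, where $n'\le n$, and set $y_1=0$. In round $t$, draw fresh Laplace noise $Z_t$ with scales $\sigma$ and play
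\[
V_t=\argmax_{v\in S_t}v^\top(\theta_t+Z_t),\qquad\theta_t=-\sum_{j\le t}(y_j-\one).
\]
Then set $y_{t+1,i}=(1+\ell_{t,i})/(1+2b_i)$ if $i$ was observed, and $y_{t+1,i}=y_{t,i}/(1+2b_i)$ otherwise. So $y_t-\one$ is the last observed loss, as in CAT, except that it fades toward the best possible value. The algorithm needs only $\kappa$. It stores $O(d)$ numbers and makes at most two oracle calls per round.

\begin{theorem}\label{thm:finite}
Let $\lambda=1+2\ln(2dT)$. There are universal constants $c,C>0$ such that, in each feedback scheme, for every $T$ and every $P$ with exchange number at most $\kappa$,
\[
R_T^*(P)\ge\frac{c\,\Delta_T}{\kappa^2\lambda^2},
\]
while \FC{} has $R_T\le C\sqrt\kappa\,\lambda^{3/2}\Delta_T$ against every environment.
\end{theorem}

\begin{proof}
The lower bound is proved in Appendix~\ref{app:finitelower}. By \eqref{eq:mono}, it is enough to bound the regret of each epoch by $O(\sqrt\kappa\lambda^{3/2}\Delta_n)$. That regret is at most $n\diam_{\one}\le\sqrt{2n}\,\Delta_n$, which settles the case $n\le\kappa$. Otherwise $\sqrt n\le s_i\le n$ gives $1/n\le b_i\le1$.

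In Appendix~\ref{app:fading} we show that, with probability at least $1-1/n$ over the sets preceding the epoch, there is $\bar o\in\mathcal O$ with
\begin{equation}\label{eq:design}
1+c_{n-1,i}\le\lambda(1+n\bar o_i)\quad\text{for all }i,\qquad\text{and}\qquad\diam_s\le128\sqrt\lambda\,\Delta_n .
\end{equation}
The complementary event contributes at most $\diam_{\one}$. Condition on a past that satisfies \eqref{eq:design}. The same appendix shows that, for every $x\in\Omega$,
\begin{equation}\label{eq:fade}
\E\sum_t(x_t-x)^\top(\ell_t+\one-y_t)\le(6+15\lambda\sqrt\kappa)\diam_s .
\end{equation}
With $\Phi$ as in Lemma~\ref{lem:fpl}, we have $x_t=\nabla\Phi(\theta_t)$. Convexity gives $x_t^\top(y_t-\one)\le\Phi(\theta_{t-1})-\Phi(\theta_t)$. Summing and using $\Phi(\theta_{n'})\ge x^\top\theta_{n'}$,
\[
\sum_t(x_t-x)^\top(y_t-\one)\le\Phi(0)\le\tfrac32\sqrt\kappa\,(1+\ln d)\diam_s .
\]
Adding \eqref{eq:fade} and applying \eqref{eq:design} finishes the proof.
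\end{proof}

\begin{corollary}\label{cor:bandit}
Under semi-bandit feedback, suppose every decision set consists of single arms or of the bases of a matroid. Then, up to factors polynomial in $\log(2dT)$, both $R_T^*(P)$ and the worst-case regret of \FC{} on $P$ equal
\[
B_T=\max_{x,x'\in\Omega}\sum_i\Big|\sqrt{1+Tx_i}-\sqrt{1+Tx_i'}\Big| .
\]
\end{corollary}

\begin{proof}
Since $|\sqrt{1+Tx_i}-\sqrt{1+To_i}|\le T|x_i-o_i|/\sqrt{1+To_i}$, we have $B_T\le2\Delta_T$. Conversely, let $o$ maximize $\sum_i\sqrt{1+To_i}$ over $\Omega$, and put $w_i=T/\sqrt{1+To_i}$. Optimality gives $w^\top(x-o)\le0$ on $\Omega$. Hence $\|x-o\|_w\le2\sum_iw_i(o_i-x_i)_+\le4B_T$, and so $\Delta_T\le8B_T$.
\end{proof}

Three questions remain open. We do not determine the exact semi-bandit constant, and for structures with large exchange number, such as paths, our semi-bandit bounds differ by a power of $\kappa$. We do not know whether $\rho(P)$ can be attained efficiently. Finally, our lower bounds use adaptive environments, as the model of \cite{NV} permits, and the answers for oblivious ones may be smaller.

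\section{Examples}\label{sec:examples}

\paragraph{Marginals do not determine the regret.}
Split $d$ arms into pairs, and let $P_1$ offer a uniformly random pair. This is the hard instance of \cite{NV}. Let $P_2$ offer all arms with probability $2/d$, and only the zero action otherwise. Both have $a_i=2/d$.

Under restricted feedback, $W(P_1)=\sqrt{d/(2\pi)}$. If $\nu$ is independent across pairs, then $C_\nu=(d/2)\E_\nu[\ell\ell^\top]$. Letting the signs within each pair become opposite gives $\rho(P_1)=\sqrt{d/\pi}$, so the factor $\sqrt2$ in Corollary~\ref{cor:width} is attained. In contrast, $W(P_2)=\sqrt{2/d}\,\E\max_ig_i$, so $\rho(P_2)=\Theta(\sqrt{(\log d)/d})$. Under bandit feedback with $T\ge d^2$, the quantity $B_T$ is of order $\sqrt{dT}$ for $P_1$ and of order $\sqrt T$ for $P_2$.

\paragraph{Importance weights can be far from optimal.}
For $d\ge2$, let $S=\{\mathbf 0,\one\}$ with probability $1/d$. Otherwise let $S$ consist of one uniformly random arm. Only the estimate of $\one^\top\ell$ matters. Under restricted feedback, weighting by $1/a_i$ gives it second moment at least $d^3/4$ at $\ell=\one$. Using only the single-arm rounds gives at most $2d^2$, and hence $\rho(P)\le1$. Since $\lim_T\Delta_T/\sqrt T\ge\sqrt{d/2}$, the lower bound of Theorem~\ref{thm:finite} must depend on $\kappa$.

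\paragraph{A long tail of rare items.}
Suppose item $i$ is available with probability at most $i^{-p}$, where $1<p<2$, with arbitrary correlations. Then $B_T\le\sum_i\min\{Ti^{-p},\sqrt{Ti^{-p}}\}=O_p(T^{1/p})$. On matroids, the semi-bandit regret of \FC{} is therefore $\widetilde O_p(T^{1/p})$, with only logarithmic dependence on the number of items.

\appendix

\section{Proof details for Theorem~\ref{thm:exact}}\label{app:memory}

Rounding does not change the expected regret, so we assume $\ell_t\in\{\pm1\}^d$. Since $|\tilde U_{k+1}-\tilde U_k|=O(1)$, the gradient and Hessian of $\Psi_{k+1}-\Psi_k$ are $O(1/r)$ and $O(1/r^2)$. Also $X_t-X_{t-1}=O(1/\beta)$, and the $S$-marginals of $\mu_t$ are bounded away from zero. Hence
\begin{equation}\label{eq:slow}
x_{t+1}-x_t=O\big(1/(\beta r)\big),\qquad H_{t+1}-H_t=O\big(1/(\beta r^2)\big).
\end{equation}
The memory satisfies
\begin{equation}\label{eq:drift}
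\E_t[e_{t+1}(S)-e_t(S)]=\alpha\,\frac{P(S)}{Q(S)}\,\big(\phi_t(S)-e_t(S)\big).
\end{equation}

\paragraph{Proof of \eqref{eq:bias}.}
Since $\phi_t$ is unbiased under $Q$,
\[
\E_t\hl_t-\ell_t=\sum_S(P(S)-Q(S))(\phi_t(S)-e_t(S))=\E_t[z_{t+1}-z_t],
\]
where
\[
z_t=\sum_S\frac{(P(S)-Q(S))\,Q(S)}{\alpha P(S)}\,e_t(S)=O\Big(\frac{\varepsilon}{\alpha\beta}\Big)=O(\beta^3).
\]
Summation by parts and \eqref{eq:slow} bound the left side of \eqref{eq:bias} in absolute value by $O(\beta^3)(1+T/(\beta r))=O(\beta\sqrt T)$.

\paragraph{Proof of \eqref{eq:var}.}
For vector-valued functions of $S$, let $\langle u,u'\rangle_t=\sum_SQ(S)u(S)^\top H_tu'(S)$, with seminorm $\|\cdot\|_t$. Let $\bar e_t=e_t-\sum_SQ(S)e_t(S)$ be the centered memory, which is orthogonal to constants. Then
\[
\E_t[\hl_t^\top H_t\hl_t]=\|\phi_t-\bar e_t\|_t^2+O(\beta^6/r)\le\|\phi_t\|_t^2-2\langle\bar e_t,\phi_t-e_t\rangle_t+O(\beta^6/r).
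\]
Lemma~\ref{lem:eff} gives $\|\phi_t\|_t^2\le\hat G(H_t)+O(\beta^2/r)$. By \eqref{eq:drift} and $\|\bar e_{t+1}-\bar e_t\|_t^2=O(\alpha^2/(\beta^2r))$,
\[
-2\langle\bar e_t,\phi_t-e_t\rangle_t=\alpha^{-1}\E_t\big[\|\bar e_t\|_t^2-\|\bar e_{t+1}\|_t^2\big]+O(\beta^2/r).
\]
The terms $O(\beta^2/r)$ sum to $O(\beta\sqrt T)$. The bracket telescopes up to the change in $H_t$, and $\bar e_1=0$. By \eqref{eq:slow}, its total contribution is at most $O(T/(\alpha\beta^3r^2))=O(T^{0.18})$.

\section{Proof details for Theorem~\ref{thm:finite}}\label{app:fading}

\paragraph{Proof of \eqref{eq:design}.}
Here $t$ counts rounds from the start of the game. Let $u_t=\E_t[c_t-c_{t-1}]\in\mathcal O$ and $\bar c_t=\sum_{j\le t}u_j$. Both $\exp(c_{t,i}-2\bar c_{t,i})$ and $\exp(\bar c_{t,i}/2-c_{t,i})$ are supermartingales. By Ville's inequality, with probability at least $1-1/n$ all of them stay below $2dn$. On this event,
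\[
\lambda^{-1}(1+\bar c_{t,i})\le1+c_{t,i}\le\lambda(1+\bar c_{t,i})\qquad\text{for all $i$ and all $t<n$}.
\]
The first claim follows with $\bar o=\bar c_{n-1}/(n-1)$. When $\mathcal O$ is a single point, we also get $\diam_s\le\sqrt{2\lambda}\,\Delta_n$.

Under semi-bandit feedback, let $\eta_t=(1+c_{t-1})^{-1/2}$, so that $s=n\eta_n\le n\eta_t$. The vector $u_t$ maximizes $\eta_t^\top x$ over $\Omega$. Hence $\|x-u_t\|_{\eta_t}\le2\sum_i\eta_{t,i}(u_{t,i}-x_i)_+$ for all $x\in\Omega$. Using the triangle inequality through $u_t$ and averaging over $t<n$,
\begin{equation}\label{eq:ghost}
\diam_s\le8\sqrt\lambda\,\max_{x\in\Omega}\sum_i\sum_{t<n}\frac{(u_{t,i}-x_i)_+}{\sqrt{1+\bar c_{t-1,i}}}.
\end{equation}
Fix $o\in\Omega$ and a component, and drop its index. Let $t'$ be the last $t<n$ with $1+\bar c_{t-1}<(1+(t-1)o)/2$, or $0$ if there is none. Each term with $t>t'$ is at most $2|u_t-x|/\sqrt{1+to}$. Since $u_t\le1$, we have
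\[
\frac{u_t}{\sqrt{1+\bar c_{t-1}}}\le(1+\sqrt2)\big(\sqrt{1+\bar c_t}-\sqrt{1+\bar c_{t-1}}\big).
\]
So if $t'>0$, the terms with $t\le t'$ sum to at most
\[
4\sqrt{1+\bar c_{t'-1}}\le6\,\frac{(t'-1)o-\bar c_{t'-1}}{\sqrt{1+(t'-1)o}}\le6\sum_{t<t'}\frac{|o-u_t|}{\sqrt{1+to}},
\]
where the first inequality uses the definition of $t'$. Summing over components, the double sum in \eqref{eq:ghost} is at most $8\sum_{t<n}\Delta_t(o)/t$. By \eqref{eq:mono}, this is at most $16\Delta_n(o)$. Minimizing over $o$ proves the second claim.

\paragraph{Proof of \eqref{eq:fade}.}
Now $t$ counts rounds within the epoch. Fix a component and drop its index. Let $z_t=1+\ell_t$, so that $z_t,y_t\in[0,2]$. Let $o_t$ be the conditional probability of observing the component. The update gives
\[
(o_t+b)(z_t-y_t)=(1+2b)\,\E_t[y_{t+1}-y_t]+b(z_t+y_t).
\]
Multiply by $w_t=(x_t-x)/(o_t+b)$ and sum by parts. With the conventions $x_0=x_1$ and $w_0=w_1$, the component contributes to the left side of \eqref{eq:fade} the expectation of
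\[
A=(1+2b)w_{n'}y_{n'+1}+\sum_t\Big(y_t\big[(1+2b)(w_{t-1}-w_t)+bw_t\big]+bw_tz_t\Big).
\]
We claim that
\begin{equation}\label{eq:component}
A\le6s|x_{n'}-x|+\frac1{\bar o+b}\sum_t\big(6|x_t-x_{t-1}|+4b|x_t-x|+b\,\omega_t\big),
\end{equation}
where $\omega_t=4|x_t-\bar o|+6|x_{t-1}-\bar o|$ under semi-bandit feedback and $\omega_t=0$ otherwise. The boundary term follows from $1/s\le b\le1$. Under full or restricted feedback $o_t=\bar o$, and the rest is immediate.

Under semi-bandit feedback $o_t=x_t$. Then $w_t\le1$ and
\[
w_{t-1}-w_t=(1-w_t)\delta_t,\qquad\delta_t=\frac{x_{t-1}-x_t}{x_{t-1}+b}.
\]
Since $\|\theta_t-\theta_{t-1}\|_\infty\le1$, Lemma~\ref{lem:fpl}(b) gives $x_{t-1}-x_t\le bx_{t-1}/3$. In particular $(1+2b)\delta_t\le b$. If $\delta_t\le0$, the square bracket in $A$ is at most $bw_t$. Otherwise it equals $(1+2b)\delta_t+w_t(b-(1+2b)\delta_t)\le3\delta_t+b(w_t)_+$. Each summand of $A$ is thus at most $6(\delta_t)_++4b(w_t)_+$. For $0\le u\le q$,
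\[
\frac u{q+b}\le\frac{u+(\bar o-q)_+}{\bar o+b}.
\]
Applying this with $(u,q)=((x_t-x)_+,x_t)$ and with $(u,q)=((x_{t-1}-x_t)_+/b,x_{t-1})$ proves \eqref{eq:component}.

We now sum over components. By \eqref{eq:design} and $b_i\ge1/n$, we have $1/(\bar o_i+b_i)\le\lambda s_i^2/n$. Parts (a) and (c) of Lemma~\ref{lem:fpl} give
\[
\sum_is_i^2|x_{t,i}-x_{t-1,i}|\le\kappa\sup_\theta\sum_is_i^2H_{ii}(\theta)\le\tfrac16\sqrt\kappa\,\diam_s .
\]
The other terms in the sum over $t$ have coefficient $s_i^2b_i=\sqrt\kappa s_i$ and involve only differences of points of $\Omega$. The total is at most $(6+\lambda\sqrt\kappa\,(1+4+10))\diam_s$, as claimed.

\section{A sharp lower bound for restricted feedback}\label{app:exactlower}

The argument covers full information as well. We first show that an environment can realize one step of the walk \eqref{eq:walk} without giving the learner anything to exploit.

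\begin{lemma}\label{lem:hide}
Fix $\nu\in\M$ and $\epsilon>0$. There are a finite set $\Gamma$, a law $p$ on it and vectors $m_\gamma\in\R^d$ such that $\E\|m_\gamma-\xi_\nu\|_2\le\epsilon$ under some coupling with $\gamma\sim p$. For all large $n$ there are $n$-round environments $\mathcal E_\gamma$, which ignore the learner's actions, with two properties.
\begin{enumerate}
\item[(a)] If $\gamma\sim p$, every learner has expected loss zero.
\item[(b)] Under $\mathcal E_\gamma$, we have $n^{-1/2}\E\sum_{t\le n}\ell_t\to m_\gamma$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi=\xi_\nu$. Take a smooth partition of unity made of finitely many small bumps covering a large ball, together with one remaining piece. Mix it with a little of the uniform law on its index set $\Gamma$. This gives a map $F$ from $\R^d$ to laws on $\Gamma$, with bounded derivatives of every order and all entries at least some $2\delta>0$. Draw $\gamma\sim F(\xi)$, and put $p=\E F(\xi)$ and $m_\gamma=\E[\xi\mid\gamma]$. If the bumps and the mixing weight are small enough and the ball is large enough, then $\E\|m_\gamma-\xi\|_2\le\epsilon$.

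Let $u(s,y)=\E F(y+\sqrt{1-s}\,\xi)$, $\phi_t=\phi_\nu(S_t,\ell_t)$ and $Y_t=n^{-1/2}\sum_{j\le t}\phi_j$. Define $p_0=p$ and
\[
p_t=p_{t-1}+A_t\phi_t,\qquad A_t=n^{-1/2}\,\nabla_yu\big(\tfrac{t-1}n,Y_{t-1}\big),
\]
except that $A_t=0$ if some entry of $p_{t-1}$ is below $\delta$. For large $n$, each $p_t$ is a positive probability vector, and it is a function of the observations. With $f$ as in Section~\ref{sec:est}, the environment $\mathcal E_\gamma$ draws $\ell_t$ from the law
\[
\nu(\ell)\Big(1+\frac{(A_tf(\ell))_\gamma}{p_{t-1,\gamma}}\Big).
\]
This is a probability law for large $n$, because $\E_\nu f=0$ and $A_t=O(n^{-1/2})$.

Call the environment with i.i.d.\ losses from $\nu$ the null, and write $\E^0$ for its expectation. Since $\Pi_Df=\phi_\nu$, the observation in round $t$ has likelihood ratio $p_{t,\gamma}/p_{t-1,\gamma}$ under $\mathcal E_\gamma$ relative to the null. So if $\gamma\sim p$, the learner's posterior after round $t$ is exactly $p_t$. The rows of $A_t$ add up to the zero vector. Given everything the learner knows, $\ell_t$ therefore has law $\nu$ and mean zero. This proves (a).

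By unbiasedness and a change of measure, under $\mathcal E_\gamma$ we have
\[
n^{-1/2}\E\sum_t\ell_t=\E Y_n=\E^0[p_{n,\gamma}Y_n]/p_\gamma .
\]
Under the null, the $\phi_t$ are i.i.d., bounded and centered, with covariance $C_\nu$. Each entry of $u$ solves $\partial_su+\frac12\tr(C_\nu\nabla_y^2u)=0$. By Taylor's formula, the increment of $u(t/n,Y_t)$ is
\[
n^{-1/2}\nabla_yu\,\phi_t+\frac1{2n}\tr\big(\nabla_y^2u\,(\phi_t\phi_t^\top-C_\nu)\big)+O(n^{-3/2}),
\]
with derivatives taken at the previous point. The middle terms are martingale differences of size $O(1/n)$. By Doob's inequality, the unstopped recursion for $p_t$ stays uniformly within $o(1)$ of $u(t/n,Y_t)$, in probability. Since $u\ge2\delta$, stopping has vanishing probability, and $p_n-F(Y_n)\to0$ in probability. The central limit theorem and the boundedness of $Y_n$ in $L^2$ give $\E^0[p_{n,\gamma}Y_n]\to\E[F_\gamma(\xi)\xi]=p_\gamma m_\gamma$. This proves (b).
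\end{proof}

Now fix $k$ and $\epsilon$. Split the game into $k$ phases of length $n=\lfloor T/k\rfloor$, with zero losses in any leftover rounds. Set $\theta_0=0$. In phase $j$, choose $\nu\in\M$ with
\[
\E U_{k-j}(\theta_{j-1}+\xi_\nu)\ge U_{k-j+1}(\theta_{j-1})-\epsilon .
\]
Apply Lemma~\ref{lem:hide}, draw $\gamma_j$, run $\mathcal E_{\gamma_j}$, and set $\theta_j=\theta_{j-1}-m_{\gamma_j}$. The sequence $(\gamma_1,\dots,\gamma_k)$ takes finitely many values, has a law that does not depend on $n$, and can be drawn before the game. Each value defines a valid environment.

Average the regret over these environments. By (a), the learner's expected loss is zero, even if it is told the earlier $\gamma_j$ at the start of each phase. By (b), the average regret is therefore $\sqrt n\,(\E h(\theta_k)+o(1))$. Each $U_j$ is $\sqrt d$-Lipschitz and $\xi_\nu$ is symmetric, so $\E h(\theta_k)\ge U_k(0)-k(1+\sqrt d)\epsilon$. Letting $T\to\infty$ and then $\epsilon\to0$ gives $\liminf_TR_T^*(P)/\sqrt T\ge U_k(0)/\sqrt k$. This holds for every $k$, which completes the proof of Theorem~\ref{thm:exact}.

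\section{A lower bound for all feedback schemes}\label{app:finitelower}

The environment is CAT run backward in time: each loss is held fixed until it is observed, and is then redrawn. Draw independent uniform signs $\chi_{i,k}$ before the game. Let $k_{t,i}$ be one plus the number of observations of $i$ before round $t$, and set $\ell_{t,i}=-\chi_{i,k_{t,i}}$. Each value of $\chi$ defines a valid environment.

Fix a learner. Flipping $\chi_{i,k}$ changes neither the event $\{k_{t,i}=k\}$ nor, on that event, the action $V_t$. So the learner's expected loss, averaged over $\chi$, is zero. For the same reason, for any comparator $x(\chi)\in\Omega$ the average regret is at least
\begin{equation}\label{eq:tape}
\sum_{t,i}\E\big[x_i(\chi)\chi_{i,k_{t,i}}\big]=\sum_{t,i,k}\E\big[\mathbb I\{k_{t,i}=k\}\,\partial_{i,k}x_i(\chi)\big].
\end{equation}
Here $\partial_{i,k}$ is half the difference between the values at $\chi_{i,k}=1$ and at $\chi_{i,k}=-1$.

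Let $To_i$ be the expected total number of observations of $i$, so that $o\in\mathcal O$. Fix an integer $n\ge1$ for which $I=\{i:1+To_i\le n\}$ is nonempty, and let $\diam_I$ be the $\ell_1$-diameter of the projection of $\Omega$ onto $I$. Project all decision sets onto $I$. Every edge of a projected polytope is the image of an edge, so the exchange number is still at most $\kappa$. Let $\Phi$, $q$ and $H$ be as in Lemma~\ref{lem:fpl} for the projected sets, with Laplace noise of unit scale.

Choose a sign vector $u$ on $I$ with $h(u)+h(-u)=\diam_I$. For $s>0$, Lemma~\ref{lem:fpl} gives
\[
s\diam_I\le\Phi(su)+\Phi(-su)\le(1+\ln d)\diam_I+s^2\kappa\max_{|s'|\le s}\tr H(s'u).
\]
Taking $s=2(1+\ln d)$, we find a point $\theta^0$ with $\tr H(\theta^0)\ge\diam_I/(4\kappa(1+\ln d))$.

For $i\in I$, let $Y_i=(4n)^{-1/2}\sum_{k\le4n}\chi_{i,k}$, and let $\theta_i$ be $Y_i/(3\kappa)$ clipped to $[-1/\kappa,1/\kappa]$. Take $x(\chi)$ to be a point of $\Omega$ that depends only on $\theta$ and projects to $q(\theta^0+\theta)$. The terms of \eqref{eq:tape} with $i\notin I$ vanish. The others are nonnegative, because $q_i$ is nondecreasing in its $i$th argument.

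For $i\in I$, the inequalities of Markov and Chebyshev show that $k_{t,i}\le4n$ and $|Y_i|\le2$ hold together with probability at least $1/2$. On this event, flipping $\chi_{i,k_{t,i}}$ moves $\theta_i$ by exactly $1/(3\kappa\sqrt n)$. By Lemma~\ref{lem:fpl}(b), $H_{ii}\ge H_{ii}(\theta^0)/e$ along this move. Thus \eqref{eq:tape} is at least
\[
\frac{T\tr H(\theta^0)}{12e\kappa\sqrt n}\ge\frac1{48e\kappa^2(1+\ln d)}\cdot\frac{T\diam_I}{\sqrt n}.
\]
Finally, round each $1+To_i$ up to a power of two. This shows that $\Delta_T(o)$ is at most the sum of $\sqrt2\,T\diam_I/\sqrt n$ over at most $2+\log_2(T+1)$ values of $n$. Choosing the largest term and using $\Delta_T\le\Delta_T(o)$ proves the lower bound of Theorem~\ref{thm:finite}.

\end{document}
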